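\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\dee}{\mathrm{d}}

\title{A Short Proof of Universal Approximation\\
for Dynamic Spectral Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Coache, Jaimungal and Cartea that neural
networks approximate a dynamic spectral risk measure, and the quantiles that elicit
it, in essential supremum. Each target is approximated once, as a function of time
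and state, so no error passes between periods. The original statement leaves the
activation functions unspecified, and its truth depends on them. We (i) prove it
with no added hypothesis, using two fixed but artificial activations, (ii) show
that in this generality it is false for all piecewise continuous activations, and
(iii) prove it for any continuous nonpolynomial activation on every compact problem
where it is true, including those with weakly continuous dynamics and unique
quantiles.
\end{abstract}

\section{Introduction}

In risk-aware reinforcement learning (RL), an agent judges a policy by a risk
measure of its costs. Nesting one-step risk measures makes this judgement
time-consistent and gives a recursion for the value function \cite{Rus}. On a
continuous state space, that function is usually stored in an artificial neural
network (ANN), and one needs to know that an accurate network exists.

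Coache, Jaimungal and Cartea \cite{CJC} treat \emph{dynamic spectral risk measures}
with finitely supported spectrum. Using the joint elicitability results of
\cite{FZ}, they split the value function into $k$ components and learn each with an
ANN. Their main theorem says that all components can be approximated to any accuracy
in essential supremum. It is Theorem~6.1 of \cite{CJC} for the conditional
value-at-risk and Theorem~8.1 in general; Corollaries~6.2 and~8.2 deduce the same
for the value function. The argument builds networks backwards in time, inserts each
into the recursion for the preceding period, and tracks $k$ coupled sequences of
errors. A further lemma from \cite{CJ1} merges the networks of the different
periods. Related results in \cite{CJ1,CJ2,HLW} are argued along the same lines.

That argument has a gap: it applies the classical universal approximation theorem to
functions that have not been shown to be continuous in the state. The statement
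itself names no activation function, and the proof in \cite{CJC} asks only for
nonpolynomial ones. If the activations may be chosen, the theorem is true as it
stands, and we prove it. If they must be standard ones, such as ReLU or SiLU, it is
false, and we prove a corrected version.

Our tools have the following precedents. Continuity of risk-averse value functions
under \emph{weakly continuous kernels} is established by backward induction in
\cite{FR}. The use of \emph{Lusin's theorem} for measurable targets goes back to
\cite{HSW}, and \cite{CD} apply the resulting approximation in probability to
risk--reward control, with constrained output layers. Storing a \emph{dense sequence
of functions} in an activation is the idea of \cite{MP}, carried out with rational
polynomials in \cite{GI}; see \cite{CWW} for networks with $d+1$ hidden nodes. Those
three results concern continuous targets. Discontinuous targets are represented in
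\cite{Ism}, with activations that depend on the target. We keep the activations
fixed by coding an entire subsequence in one real parameter, as in the classical
construction of \emph{universal Borel sets} \cite{Kec}.

The simplification comes from the observation that, once the policy is fixed, the $k$
components are fixed functions, and only their regularity has to pass through the
recursion. This gives (i) one proof for all $k$, with no error recursion and no
merging lemma; (ii) networks that respect the sign constraints imposed in
\cite{CJC}; and (iii) the exact scope of the theorem for continuous activations on
compact state spaces.

Sections~\ref{sec:risk} and~\ref{sec:rl} fix the notation and give the
counterexample. Section~\ref{sec:main} contains the proof, Section~\ref{sec:gen}
extends it to other risk measures, and Section~\ref{sec:end} concludes.
Appendix~\ref{sec:sharp} examines the hypotheses used for continuous activations.

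\section{Dynamic Risk Setting}\label{sec:risk}

In this section, we express the one-step risk measure through quantiles. Let $Y$ be
a bounded random cost with distribution function $F$.

\begin{definition}
The \emph{value-at-risk} of $Y$ at level $u\in(0,1)$ is
$q(u)=\min\{y:F(y)\ge u\}$, so that
\begin{equation}\label{eq:inverse}
 q(u)\le y \iff u\le F(y).
\end{equation}
The $u$-quantile is \emph{unique} when $q$ is continuous at $u$.
\end{definition}

\begin{definition}
Fix $0<\alpha_1<\dots<\alpha_{k-1}<1$ and positive weights $p_1,\dots,p_{k-1}$
summing to one. The associated \emph{spectral risk measure} is
\[
 \rho(Y)=\int_0^1 q(u)\,\gamma(u)\,\dee u,
 \qquad
 \gamma(u)=\sum_{m=1}^{k-1}\frac{p_m}{1-\alpha_m}\,\Ind_{u>\alpha_m}.
\]
The case $k=2$ is the \emph{conditional value-at-risk}.
\end{definition}

Note that $\gamma$ is a probability density. We also need the standard fact that
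\begin{equation}\label{eq:weak}
 F_n\to F\text{ weakly}
 \quad\Longrightarrow\quad
 q_n(u)\to q(u)\text{ at every continuity point $u$ of $q$}.
\end{equation}
Indeed, take continuity points $y<q(u)<y'$ of $F$, as close to $q(u)$ as desired. By
\eqref{eq:inverse} and the continuity of $q$ at $u$, we have $F(y)<u<F(y')$. The
same holds for $F_n$ when $n$ is large, and then $y<q_n(u)\le y'$.

\section{Reinforcement Learning}\label{sec:rl}

In this section, we recall the model and the claim of \cite{CJC}. Consider a Markov
decision process with periods $t=0,\dots,T$, an arbitrary measurable action space, a
bounded measurable cost function and a fixed randomised policy. States serve as
network inputs, so they lie in a Borel subset $\Ss$ of a Euclidean space. We write
$x=(t,s)\in\Xx:=\{0,\dots,T\}\times\Ss\subseteq\RR^d$. The model enters only through
the probability kernel $Q_t(s,\cdot)$, the joint law of the cost and the next state
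$(c_t,s_{t+1})$ given $s_t=s$.

Set $V_{T+1}=0$. Let $F_t(s,\cdot)$ and $q_t(s,\cdot)$ be the distribution and
quantile functions of $Z_t=c_t+V_{t+1}(s_{t+1})$ under $Q_t(s,\cdot)$. The
\emph{value function} is
\begin{equation}\label{eq:V}
 V_t(s)=\int_0^1 q_t(s,u)\,\gamma(u)\,\dee u,
\end{equation}
and its \emph{components} are
\begin{equation}\label{eq:H}
\begin{aligned}
 H_1(t,s)&=q_t(s,\alpha_1),\\
 H_m(t,s)&=q_t(s,\alpha_m)-q_t(s,\alpha_{m-1}),\qquad 1<m<k,\\
 H_k(t,s)&=V_t(s)-\textstyle\sum_{m=1}^{k-1}p_m\,q_t(s,\alpha_m).
\end{aligned}
\end{equation}
Since $q_t(s,\cdot)$ is nondecreasing, $H_m\ge0$ for $m\ge2$.

An ANN is a finite composition of affine maps and coordinatewise activation
functions, which may differ between layers. The claim of \cite{CJC} is that for
every $\varepsilon>0$ there are ANNs $\widehat H_1,\dots,\widehat H_k$ with
\begin{equation}\label{eq:A}\tag{A}
 \esssup_{x\in\Xx}\,\bigl|H_m(x)-\widehat H_m(x)\bigr|<\varepsilon,
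 \qquad m=1,\dots,k.
\end{equation}
Separate tolerances for the components reduce to this by taking their minimum. The
measure behind the essential supremum is not specified in \cite{CJC}, so we allow
any nonzero $\sigma$-finite Borel measure $\mu$ on $\Xx$. At each period it may be,
for instance, Lebesgue measure or the law of $s_t$. Only its null sets matter, so we
take $\mu$ to be a probability measure.

\subsection{State-Regularity Issue}

In \cite{CJC}, the use of the classical approximation theorem is justified by the
bound $|\rho(Y)-\rho(Y')|\le\|Y-Y'\|_\infty$. This compares two costs at the same
state, and gives no information on how the risk varies from one state to another.
The following example shows the consequence. It is not used in
Section~\ref{sec:main}.

\begin{proposition}\label{prop:false}
There is a problem with $\Ss=[0,1]$, bounded costs and unique quantiles in which
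\eqref{eq:A} fails, with $m=1$ and $\varepsilon=1/2$, for every ANN whose
activations are each continuous on a dense open subset of $\RR$.
\end{proposition}

\begin{proof}
Take a Borel set $E\subset[0,1]$ such that $E$ and its complement both have positive
Lebesgue measure in every subinterval \cite{Rud}, and put $g=\Ind_E$. Let $T=1$, let
the action $a_t$ and the next state be independent and uniform on $[0,1]$ whatever
the current state, and let $c_t=g(s_t)+a_t$. At $t=1$, use the null sets of Lebesgue
measure, which is also the law of $s_1$. Then $H_1(1,\cdot)=g+\alpha_1$, and $V_1-g$
is constant. Each $Z_t$ has a conditional density that is positive on an interval
and zero elsewhere, so all quantiles are unique.

Any network $s\mapsto\widehat H_1(1,s)$ of the stated kind is continuous on some open
interval $I\subset[0,1]$. To see this, visit its nodes in order, keeping the outputs
of all visited nodes continuous on $I$. The input of the next node is then
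continuous on $I$. If it is constant, so is the output. Otherwise its range contains
an interval and meets the dense open set where the activation is continuous, and we
shrink $I$ into the preimage of that set.

If the error is at most $r$ almost everywhere, then $\widehat H_1(1,\cdot)$ is
within $r$ of $\alpha_1$ on one dense subset of $I$, and within $r$ of $\alpha_1+1$
on another. Both bounds extend to $I$ by continuity, so $r\ge1/2$.
\end{proof}

The same argument applies to $V_1$. Any proof of \eqref{eq:A} in full generality
must therefore use an activation that is not piecewise continuous. For ordinary
activations, we shall use the following conditions.
\begin{itemize}
\item[(C1)] For each $t$, the map $s\mapsto Q_t(s,\cdot)$ is weakly continuous.
\item[(C2)] For each $t$, $s$ and $m$, the $\alpha_m$-quantile of $F_t(s,\cdot)$ is
unique.
\end{itemize}
By dominated convergence, (C1) holds when $(c_t,s_{t+1})$ is generated from $s_t$
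and an independent noise by a map continuous in $s_t$. Condition (C2) is already
required in \cite{CJC} for the strict consistency of the scoring function.

\section{Value Function Approximation}\label{sec:main}

In this section, we prove the theorem. The only induction is the following one, and
it involves no networks.

\begin{proposition}\label{prop:reg}
The functions $H_1,\dots,H_k$ are bounded and Borel. Under \textup{(C1)} and
\textup{(C2)}, they are continuous.
\end{proposition}

\begin{proof}
We argue backwards from $V_{T+1}=0$. If $V_{t+1}$ is bounded and Borel, then $q_t$
is bounded and $F_t(\cdot,y)$ is Borel for each $y$. By \eqref{eq:inverse}, $q_t$ is
jointly Borel. So $V_t$ is bounded and Borel by \eqref{eq:V}, and so are the
functions in \eqref{eq:H}.

Now assume (C1) and (C2), suppose that $V_{t+1}$ is continuous, and let $s_n\to s$.
The map $(c,s')\mapsto c+V_{t+1}(s')$ is continuous, so
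$F_t(s_n,\cdot)\to F_t(s,\cdot)$ weakly. By \eqref{eq:weak},
$q_t(s_n,u)\to q_t(s,u)$ for all but countably many $u$, and for each $u=\alpha_m$.
Dominated convergence in \eqref{eq:V} shows that $V_t$ is continuous, and hence so
are the functions in \eqref{eq:H}.
\end{proof}

\begin{theorem}\label{thm:main}
Fix a policy and $\varepsilon>0$.
\begin{itemize}
\item[\textup{(a)}] There are ANNs $\widehat H_1,\dots,\widehat H_k$ satisfying
\eqref{eq:A}. Each has $d+1$ hidden nodes, with Borel activations that depend only
on $d$.
\item[\textup{(b)}] Let $\sigma$ be continuous and not a polynomial, and let
$K\subseteq\Xx$ be a compact set such that every $H_m|_K$ is continuous. There are
ANNs with one hidden layer, with activation $\sigma$, such that
$\sup_K|H_m-\widehat H_m|<\varepsilon$ for all $m$. Such a set $K$ always exists
with $\mu(K)$ arbitrarily close to one. Under \textup{(C1)} and \textup{(C2)}, every
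compact $K\subseteq\Xx$ qualifies, including $\Xx$ itself when $\Ss$ is compact.
\end{itemize}
In both parts, $\widehat H_2,\dots,\widehat H_k$ have a softplus output and are
therefore positive.
\end{theorem}

\begin{proof}
We first remove the sign constraints. Put $G_1=H_1$ and
$G_m=\log(e^{H_m+\varepsilon/2}-1)$ for $m\ge2$. It suffices to find networks $N_m$
within $\varepsilon/4$ of $G_m$. Indeed, the softplus $y\mapsto\log(1+e^y)$ is
$1$-Lipschitz, so $\widehat H_1=N_1$ and $\widehat H_m=\log(1+e^{N_m})$, $m\ge2$,
then have error at most $3\varepsilon/4$. By Proposition~\ref{prop:reg} and Lusin's
theorem, there are compact sets $K_j\subseteq\Xx$ with $\mu(K_j)>1-2^{-j}$ such that
every $H_m|_{K_j}$, and hence every $G_m|_{K_j}$, is continuous.

\emph{Part \textup{(b)}.} The classical universal approximation theorem
\cite{LLPS,Pin} states that, for $\sigma$ continuous and not a polynomial, the
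functions $x\mapsto\sigma(w\cdot x+b)$ span a dense subspace of $C(K)$ for every
compact $K\subset\RR^d$. Apply it to $G_m|_K$. The sets $K_j$ and
Proposition~\ref{prop:reg} give the two assertions about $K$.

\emph{Part \textup{(a)}.} List the rationals as $r_1,r_2,\dots$ and the polynomials
on $\RR^d$ with rational coefficients as $P_1,P_2,\dots$. Fix $m$. By the
Stone--Weierstrass theorem, infinitely many $P_n$ lie within $1/j$ of $G_m$ on
$K_j$. Choose one such $P_{n_j}$ for each $j$, with $n_1<n_2<\cdots$. By the
Borel--Cantelli lemma, almost every $x$ lies in all but finitely many $K_j$, so
\begin{equation}\label{eq:ae}
 P_{n_j}(x)\to G_m(x)\qquad\text{for $\mu$-almost every $x$}.
\end{equation}

The first layer writes $x$ and the set $\{n_j\}$ into the decimal digits of one
number:
\[
 \sigma_1(y)=\sum_{n:\,r_n<y}10^{-(d+1)n},\qquad
 b=\sum_{j\ge1}10^{-(d+1)n_j},\qquad
 z(x)=b+\sum_{i=1}^d10^{-i}\sigma_1(x_i).
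\]
The second layer reads them back. For $z\in[0,1)$ and $0\le i\le d$, let $D_i(z)$ be
the set of $n\ge1$ for which $z$ has the digit $1$ in decimal place $(d+1)n+i$,
using the expansion that does not end in nines. Define
\[
 \xi_i(z)=\sup\{r_n:n\in D_i(z)\},\qquad
 \sigma_2(z)=\limsup_{n\to\infty,\ n\in D_0(z)}
 P_n\bigl(\xi_1(z),\dots,\xi_d(z)\bigr),
\]
and set $\sigma_2(z)=0$ wherever these formulae do not give real numbers. Both
activations depend only on $d$. They are Borel, being built from Borel functions by
countable sums, suprema and limits.

The $d+1$ summands of $z(x)$ have only the digits $0$ and $1$, and they occupy
different residue classes of places modulo $d+1$, so no carry occurs. Hence
$D_0(z(x))=\{n_j:j\ge1\}$ and $\xi_i(z(x))=\sup\{r_n:r_n<x_i\}=x_i$. By
\eqref{eq:ae}, the network $N_m(x)=\sigma_2(z(x))$ equals $G_m(x)$ almost
everywhere.
\end{proof}

\begin{corollary}
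Under either part of Theorem~\ref{thm:main}, the function
$\widehat V=\widehat H_k+\sum_{m=1}^{k-1}p_m\sum_{l=1}^m\widehat H_l$ approximates
$V$ to within $k\varepsilon$, in the sense of that part.
\end{corollary}

\begin{proof}
By \eqref{eq:H}, $V$ is the same linear combination of $H_1,\dots,H_k$, and each of
the $k$ coefficients lies in $[0,1]$.
\end{proof}

Neither activation in part (a) is a polynomial: $\sigma_1$ is bounded and
nonconstant, while $\sigma_2$ vanishes at all terminating decimals but not
identically. Part (a) is thus the full statement of \cite{CJC}, under the only
restriction on activations made there, and its proof uses no theorem on neural
networks. It is purely an existence result, since the bias $b$ holds infinitely many
digits of information.

Part (b) is the version relevant to computation. For the SiLU activation
$\sigma(y)=y/(1+e^{-y})$ used in the experiments of \cite{CJC}, the density theorem
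it quotes has a well-known elementary proof. The functions $e^{w\cdot x}$ span a
dense subspace of $C(K)$ by Stone--Weierstrass. On $K$, each is a uniform limit of
piecewise linear functions of $w\cdot x$, which are linear combinations of ReLU
nodes. Finally, $|\sigma(\lambda y)/\lambda-\max(y,0)|\le1/\lambda$ for all $y$ and
all $\lambda>0$.

\section{Generalisation to Distortion Risk Measures}\label{sec:gen}

The form of $\gamma$ was used only to obtain $H_k\ge0$. The proofs therefore apply
when \eqref{eq:V} is defined with any probability densities $\gamma_t$ on $(0,1)$,
one for each period, provided that $\widehat H_k$ is given a linear output like
$\widehat H_1$. This covers spectra of infinite support. It also covers the range
value-at-risk, $\gamma=\Ind_{(\alpha,\beta]}/(\beta-\alpha)$, which is an example in
\cite{CJC} although one of its spectral weights is negative when $\beta<1$.

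\section{Conclusion}\label{sec:end}

We reduced the approximation of dynamic spectral risk to the regularity of one
conditional quantile function. Its measurability yields the theorem of \cite{CJC} as
stated, with activations that are necessarily irregular. Its continuity yields
uniform approximation on compact sets with the activations used in practice. Like
the original theorem, these results do not assert that training finds the networks.

\appendix
\section{Sharpness for Continuous Activations}\label{sec:sharp}

Let $\Ss$ be compact, let $K$ be the support of $\mu$, and fix a continuous
nonpolynomial activation. Then \eqref{eq:A} is attainable for all $\varepsilon$ if
and only if each $H_m$ agrees almost everywhere with a continuous function on $K$.
For sufficiency, apply the proof of Theorem~\ref{thm:main}(b) to these continuous
versions, which are nonnegative on $K$ for $m\ge2$. For necessity, continuous
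functions that converge in $L^\infty(\mu)$ are uniformly Cauchy on $K$, so their
limit has a continuous version. The proof of part (b) therefore covers every compact
problem in which the claim is true for such an activation.

None of (C1), (C2) and compactness can simply be dropped from the last assertion of
part (b). Proposition~\ref{prop:false} shows this for (C1), and two variants of its
example deal with the others.
\begin{itemize}
\item Take $g=0$ and let $a_t$ be Bernoulli with parameter $s_t$. Then $\Ss$ is
compact and (C1) holds, but $H_1(1,s)=\Ind_{s>1-\alpha_1}$. Every continuous network
has error at least $1/2$.
\item Take $\Ss=\RR$, standard normal next states and $g(s)=\sin^2(s^2)$. Then (C1)
holds, and so does (C2), because each $Z_t$ has an interval as its conditional
support. However, $H_1(1,\cdot)=g+\alpha_1$ changes by $1$ over arbitrarily short
intervals. Every Lipschitz network, and so every ReLU or SiLU network, has error at
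least $1/2$.
\end{itemize}

\end{document}
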